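# A Short Proof That One Instrumental Variable per Cycle Identifies a Directed Cyclic Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2025) showed that a linear non-Gaussian causal model with feedback is uniquely identified within its ICA equivalence class when every directed cycle passes through a variable with a known instrument. Their proof describes all the graphs in the class and traces the instruments through them. We prove the full theorem in a few lines, with no auxiliary result and without constructing a competing graph. An equivalent model permutes the structural equations. Each nontrivial orbit of the permutation is a directed cycle, and each instrumented variable is a fixed point, so the permutation is the identity. We also prove the separate step from equal distributions to ICA equivalence, which needs non-Gaussian errors only at variables without instruments.

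**Keywords:** Causal discovery, Directed cyclic graph, Identifiability, Independent component analysis, Instrumental variable.

## 1. Introduction

Causal discovery seeks to recover a directed graph of cause and effect, often from observational data alone. Feedback makes this harder, since the equations along a cycle can be solved for different variables without changing the distribution they describe.

For linear models with independent non-Gaussian errors, independent component analysis (ICA; Comon, 1994) shows that reordering and rescaling the equations is the only ambiguity. Shimizu et al. (2006) removed it for acyclic graphs, and Lacerda et al. (2008) removed it for stable models with disjoint cycles. Jin et al. (2025, Theorem 9) allowed the cycles to overlap arbitrarily, provided that each contains a variable with a known instrument. The review of Ni (2026) reports this theorem, and the original proof is the only one we know of.

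That proof has four stages. It determines how an irreducible row permutation reverses a cycle and redirects the edges entering it (their Lemma 14). It factors a general permutation into irreducible ones (Proposition 16). It characterizes the equivalence class (Lemma 17). Finally, it relates this class to that of a graph augmented with the instruments, and locates the redirected instrument edges. Theorem 3.5 of Drton et al. (2025) can replace the first three stages, but that route still derives the rule for transforming the graph and then applies it to the instruments.

In this paper, we show that the transformed graph is not needed. An instrument occurs in exactly one equation, so it ties that equation to its target. The proof reads at most two entries in each row of the coefficient matrices.

The ingredients have clear precedents. That admissible permutations run along directed cycles goes back to Lacerda et al. (2008). The one-line form we use appears in the proofs of Lemma 14 of Jin et al. (2025) and Theorem 3.5 of Drton et al. (2025). Recognizing an equation by its excluded variables is a classical idea in econometrics (Koopmans, 1949). The closest viewpoint is that of Sharifian et al. (2025), who represent equivalent models by perfect matchings, show that an intervention reveals one matching edge, and use feedback vertex sets as a lower bound for experiment design. Pachter and Kim (1998) had earlier connected the forcing of perfect matchings with feedback sets. Our contribution is the direct derivation of the instrumental variable theorem, which relies on none of these results.

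Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A, and Appendix A.1 is the entire proof of the main theorem.

## 2. Data-Generating Model

Jin et al. (2025) model the outcomes $\boldsymbol Y_j\in\mathbb R^Q$ at visit $j$, given covariates $\boldsymbol X_j$, by

$$
\boldsymbol Y_j=\sum_{\ell=0}^{L_y}\boldsymbol B_\ell\boldsymbol Y_{j-\ell}+\sum_{\ell=0}^{L_x}\boldsymbol A_\ell\boldsymbol X_{j-\ell}+\boldsymbol E_j. \tag{1}
$$

We have absorbed the intercept into the errors, which need not be centered. Collecting the lagged outcomes and the covariates in one vector of external variables puts a single visit in the form

$$
\boldsymbol Y=\boldsymbol B\boldsymbol Y+\boldsymbol A\boldsymbol Z+\boldsymbol E. \tag{2}
$$

A *model* is a pair $(\boldsymbol B,\boldsymbol A)$ such that $\boldsymbol B$ has zero diagonal and the unmixing matrix $\boldsymbol W=\boldsymbol I-\boldsymbol B$ is invertible. Its graph $\mathcal G$ has vertices $Y_1,\dots,Y_Q$, with an edge $Y_p\to Y_q$ exactly when $B_{qp}\neq0$. We call row $q$ of (2) *equation $q$*. The distributional assumptions take the following form.

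**Assumption 1 (Causal Sufficiency)** *The errors $e_1,\dots,e_Q$ and the vector $\boldsymbol Z$ are mutually independent.*

**Assumption 2 (Non-Gaussian Noise)** *Each error has a continuous distribution that is not Gaussian.*

The components of $\boldsymbol Z$ may depend on one another in any way.

**Definition 1 (Instrumental Variable)** *The variable $Z_s$ is an instrument for $Y_q$ if column $s$ of $\boldsymbol A$ is nonzero in row $q$ and zero elsewhere.*

As in Jin et al. (2025, Remark 10), a list of pairs $(Z_s,Y_q)$ is given as prior knowledge. A model *respects the instruments* if Definition 1 holds for every listed pair. A variable $Y_q$ that appears in the list is *instrumented*.

## 3. Causal Identification Theory

### 3.1 Preliminaries

A *directed cycle* is a closed path $Y_{q_1}\to\cdots\to Y_{q_m}\to Y_{q_1}$ on $m\ge2$ distinct vertices.

**Definition 2 (ICA Equivalence)** *The model $(\boldsymbol B',\boldsymbol A')$, with $\boldsymbol W'=\boldsymbol I-\boldsymbol B'$, is ICA equivalent to $(\boldsymbol B,\boldsymbol A)$ if there are a permutation $\sigma$ of $\{1,\dots,Q\}$ and nonzero numbers $c_1,\dots,c_Q$ such that*

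$$
W'_{qp}=c_q\,W_{\sigma(q)p},\qquad A'_{qs}=c_q\,A_{\sigma(q)s}\qquad\text{for all }q,p,s. \tag{3}
$$

In words, the new equation $q$ is the old equation $\sigma(q)$ solved for $Y_q$. The matrices $\boldsymbol W'$ that arise are the normalized admissible row permutations of $\boldsymbol W$, whose graphs form the ICA equivalence class of $\mathcal G$.

### 3.2 Main Results

The following is Theorem 9 of Jin et al. (2025), with the conclusion stated for the coefficients as well as the graph.

**Theorem 3 (Causal Identification)** *Let $(\boldsymbol B,\boldsymbol A)$ respect the instruments, and suppose that every directed cycle of its graph $\mathcal G$ contains an instrumented variable. Then $(\boldsymbol B,\boldsymbol A)$ is the only model in its ICA equivalence class that respects the instruments. In particular, $\mathcal G$ is uniquely identified in its class.*

The cycles may overlap, one instrumented variable may serve many cycles, and stability is not required. Assumptions 1 and 2 are not needed here, since their role is to make ICA equivalence the relevant relation (Proposition 7).

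Consider the running example of Jin et al. (2025), which consists of the cycles $Y_1\to Y_2\to Y_3\to Y_1$ and $Y_1\to Y_4\to Y_3\to Y_1$, with an instrument for $Y_1$. The instrument occurs only in equation 1, so $\sigma(1)=1$. The variable $Y_3$ occurs only in equations 1 and 3, so $\sigma(3)=3$. Each of $Y_2$ and $Y_4$ occurs only in its own equation and in equation 3, so these are fixed too.

The next two remarks check that Theorem 3 covers the conventions of the original statement. The third shows that its hypothesis is sharp.

**Remark 4** Jin et al. (2025) also use an augmented graph $\mathcal G^+$, in which the instruments have equations of their own, possibly with cycles, and all rows may be permuted. The added rows vanish in the columns of $Y_1,\dots,Y_Q$, so placing one among the first $Q$ rows would create a zero on the diagonal. The first $Q$ rows of every member of the class of $\mathcal G^+$ therefore satisfy (3). Thus Theorem 3 applies whatever the relations among the instruments.

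**Remark 5** Definition 6 of Jin et al. (2025) can be read as counting only chordless cycles. This gives the same hypothesis. Within the vertex set of any directed cycle, a shortest directed cycle is chordless, since a chord would close a shorter one.

**Remark 6** Suppose that some cycle has no instrumented variable. Let $\sigma$ send each of its vertices to the next and fix all others, and put $c_q=1/W_{\sigma(q)q}$. The instrument columns vanish in the moved rows, so the model defined by (3) respects the instruments. It has $\boldsymbol B'\ne\boldsymbol B$, because no two rows of $\boldsymbol W$ are proportional. Without further restrictions such as stability, the cycle condition is therefore necessary for identifying the coefficients.

To pass from the observed distribution to the equivalence class, Jin et al. (2025) cite the identifiability of ICA. We prove the version needed for (2), so that nothing is left to a citation. Call $\boldsymbol Z$ *nondegenerate* if no nonzero linear combination of its components is almost surely constant. This is automatic when $\boldsymbol Z$ follows its own invertible linear model with independent continuous errors, as it does when ICA is applied to $\mathcal G^+$.

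**Proposition 7** *Suppose that two models satisfy Assumption 1, respect the instruments, and give the same law to $(\boldsymbol Y,\boldsymbol Z)$, with $\boldsymbol Z$ nondegenerate. If the first model satisfies Assumption 2 at every uninstrumented variable, then the two models are ICA equivalent.*

Under the cycle condition, Theorem 3 and Proposition 7 identify $(\boldsymbol B,\boldsymbol A)$ from the observed distribution, with no moment assumptions. They also give the longitudinal result of Jin et al. (2025, Corollary 18).

**Corollary 8** *Fix a visit $j>\max(L_y,L_x)$, and let $\boldsymbol Z_j$ be its vector of external variables. Consider two models of the form (1) that respect the instruments at this visit. Suppose that every instantaneous cycle of the first contains an instrumented variable. Their coefficients agree in each of the following cases:*

*(i) their systems of equations over all visits are ICA equivalent;*

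*(ii) their equations at visit $j$ satisfy the hypotheses of Proposition 7 for $(\boldsymbol Y_j,\boldsymbol Z_j)$.*

## 4. Conclusion

The theorem of Jin et al. (2025) follows from two observations: equations can be reassigned only around directed cycles, and an equation containing a known instrument cannot be reassigned. Their description of the whole equivalence class remains useful when there are too few instruments, but unique identification does not depend on it. With unmeasured confounders, equivalent models need not be related by (3), and our argument does not cover that setting.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 3

**Proof** Let $(\boldsymbol B',\boldsymbol A')$ satisfy (3) and respect the instruments.

(a) Since $W'_{qq}=1$, we have $W_{\sigma(q)q}\neq0$. So if $\sigma(q)\ne q$, then $Y_q\to Y_{\sigma(q)}$ is an edge of $\mathcal G$.

(b) If $Y_q$ has the listed instrument $Z_s$, then $A'_{qs}\ne0$, and so $A_{\sigma(q)s}\ne0$. Column $s$ of $\boldsymbol A$ is nonzero only in row $q$, so $\sigma(q)=q$.

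An orbit of $\sigma$ with more than one element would be a directed cycle by (a), and would contain no instrumented variable by (b). There is no such cycle. Hence $\sigma$ is the identity, and $c_q=W'_{qq}/W_{qq}=1$ for all $q$. ∎

### A.2 Proof of Proposition 7

The last part of this proof is the classical argument for the invertible case of the Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1953; see also Theis, 2004).

**Proof** Realize both error vectors as functions of the same pair $(\boldsymbol Y,\boldsymbol Z)$, namely $\boldsymbol E=\boldsymbol W\boldsymbol Y-\boldsymbol A\boldsymbol Z$ and $\boldsymbol E'=\boldsymbol W'\boldsymbol Y-\boldsymbol A'\boldsymbol Z$. With $\boldsymbol M=\boldsymbol W'\boldsymbol W^{-1}$ and $\boldsymbol C=\boldsymbol M\boldsymbol A-\boldsymbol A'$, we have

$$
\boldsymbol E'=\boldsymbol M\boldsymbol E+\boldsymbol C\boldsymbol Z .
$$

Each of $\boldsymbol E$ and $\boldsymbol E'$ is independent of $\boldsymbol Z$. Conditioning on $\boldsymbol Z=\boldsymbol z$ shows that, for almost every $\boldsymbol z$, the law of $\boldsymbol E'$ is the law of $\boldsymbol M\boldsymbol E$ translated by $\boldsymbol C\boldsymbol z$. Different translations of a probability law give different laws, so $\boldsymbol C\boldsymbol Z$ is almost surely constant. Nondegeneracy gives $\boldsymbol C=\boldsymbol 0$. Thus

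$$
\boldsymbol W'=\boldsymbol M\boldsymbol W,\qquad \boldsymbol A'=\boldsymbol M\boldsymbol A,\qquad \boldsymbol E'=\boldsymbol M\boldsymbol E .
$$

Since $\boldsymbol M$ is invertible, (3) follows once we show that each column $k$ of $\boldsymbol M$ has at most one nonzero entry.

If $Y_k$ has the listed instrument $Z_s$, then $0=A'_{ps}=M_{pk}A_{ks}$ for every $p\ne k$. Hence $M_{pk}=0$ for every $p\ne k$.

Now let $Y_k$ be uninstrumented. Let $\psi_r$ and $\chi_r$ be the continuous logarithms of the characteristic functions of $e_r$ and $e'_r$, defined near zero and vanishing at zero. Independence gives, for small $\boldsymbol t$,

$$
\sum_r\psi_r(u_r)=\sum_r\chi_r(t_r),\qquad \boldsymbol u=\boldsymbol M^{\mathsf T}\boldsymbol t .
$$

Both $\boldsymbol t$ and $\boldsymbol u$ are linear coordinate systems, so their partial derivatives commute. For $p\neq q$, apply $\partial_{t_p}\partial_{t_q}\partial_{u_k}$ in the sense of distributions. The operator $\partial_{t_p}\partial_{t_q}$ annihilates the right side, and $\partial_{u_k}$ keeps only the $k$-th term on the left. Therefore

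$$
M_{pk}M_{qk}\,\psi_k'''=0\quad\text{near zero}.
$$

If $M_{pk}M_{qk}\ne0$, then $\psi_k$ is a polynomial of degree at most two near zero. In that case $e_k$ has moments of all orders, and its cumulants of order three and higher vanish. Gaussian laws, including point masses, are determined by their moments, so $e_k$ is Gaussian or constant. This contradicts Assumption 2. Hence $M_{pk}M_{qk}=0$ whenever $p\neq q$. ∎

### A.3 Proof of Corollary 8

**Proof** Every coefficient of (1) appears in the equations of visit $j$. By Theorem 3, it suffices to show that the two versions of these equations are ICA equivalent. In case (ii), this is Proposition 7.

In case (i), step (a) of Appendix A.1 shows that each nontrivial orbit of the permutation is a directed cycle in the graph over all visits. No edge points backward in time, so each such cycle lies within one visit. The equations of visit $j$ are therefore permuted among themselves, which gives (3). ∎
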